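\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}

\title{\bfseries An Entropy-Regularized Variance-Reduced Algorithm with Optimal Rate for Federated Multiobjective Optimization}
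\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated multiobjective optimization, $M$ clients cooperate to balance $S$ nonconvex objectives over $T$ communication rounds, using on average $\mathcal O(K)$ samples per client and round. The $\mathcal O(T^{-2/3})$ guarantee of Zhao, You, Dao and Peng for this problem has a leading term that grows at least linearly with $S$ and depends on a gradient bound. We give an algorithm whose expected Pareto stationarity measure is of order
\[
\Big(\frac{L\sigma\Delta}{KMT}\Big)^{2/3}+\frac{L\Delta}{T}+\frac{\sigma^2\log(2S)}{KMT}
\]
whenever $K^2M\gtrsim\log(2S)$ and $T\gtrsim\log^2(2S)$. The leading term does not depend on $S$, not even logarithmically. We assume mean-squared smoothness and finite variance, with no bound on gradients or client heterogeneity, and $\Delta$ only has to bound the largest decrease that all objectives can achieve at the same time. Lower bounds for randomized algorithms show that all three terms are necessary. With the same leading complexity, a restarted version returns, with high probability, an approximately Pareto stationary point at which no objective is worse than at the initial model.
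\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C29, 90C15, 90C26, 90C60.

\section{Introduction}

Multiobjective optimization (MOO) models learning problems in which one parameter vector has to serve several competing losses. For nonconvex losses the usual target is a Pareto stationary point. The multi-gradient method \cite{Fliege2000,Desideri2012} approaches such a point while decreasing every loss, by moving against the shortest convex combination of the gradients. When the gradients are sampled, the weights in this combination depend on the noise and may favor the objectives that are estimated worst. A standard remedy in the analysis is to add up the errors of all $S$ objectives, which costs a factor $S$.

In federated learning the samples are also spread over $M$ clients with different distributions. For one objective the attainable rate is well understood. Recursive gradient estimators \cite{Nguyen2017,Fang2018,Cutkosky2019} lead to the term $(L\sigma\Delta/(KMT))^{2/3}$ \cite{Patel2022}, even under unbounded heterogeneity \cite{Cheng2024}. Under mean-squared smoothness this term is optimal for sequential randomized algorithms \cite{Arjevani2023} and for distributed zero-respecting algorithms \cite{Patel2022}.

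Federated multiobjective optimization (FMOO) combines the two settings. FSMGDA \cite{Yang2023} and FedCMOO \cite{Askin2024} have rate $\mathcal O(T^{-1/2})$ in the stationarity measure $\G$ defined in Section~\ref{s:pre}. Zhao, You, Dao and Peng \cite[Theorem 4.1]{Zhao2026} improved the exponent with their method FSMGDA-M-VR. With $\Theta(KT)$ samples per client, their proof gives
\begin{equation}\label{eq:old}
\E[\G(\hat x)]\lesssim S\left[\Big(\frac{L(1+D^2)\sigma\Delta_{\max}}{KMT}\Big)^{2/3}+\frac{L\Delta_{\max}+G_0^2}{T}+\frac{\sigma^2}{KMT}\right].
\end{equation}
(Their statement has $1+S^2$ in place of $S$.) Here every sample loss is $L$-smooth, $D$ bounds the client gradients along the trajectory, $G_0$ measures the initial gradients, and $\Delta_{\max}=\max_s(f_s(x^0)-\inf f_s)$.

There has been parallel progress in the centralized case, where MoCo+ \cite{Fernando2024} attains the exponent $2/3$ with bounded gradients. Chen \cite{Chen2026} analyzes stochastic multi-gradient descent without a gradient bound, with a factor $S$ in the noise term, and also obtains $\widetilde{\mathcal O}(T^{-2/3})$ for a variant of MoCo+. Zhuo, Yang and Zhou \cite{Zhuo2026} reach the optimal exponent without a gradient bound and under generalized smoothness. They treat $S$ and the confidence level as constants, and their bound on the matrix of errors carries a factor $S$. Chayti, Mirrokni and Jaggi \cite{Chayti2026} use entropic weight updates. By comparing with uniform weights they obtain a leading term that is free of $S$ but has the slower order $T^{-1/4}$, and $S$ enters their remaining terms polynomially.

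One can also avoid $S$ by running a single-objective method on one loss or on a fixed weighted sum. This gives up the purpose of the multi-gradient method, since other losses may increase. The resulting bound also involves the optimality gap of the chosen sum, which can be infinite for every choice of weights (Remark~\ref{r:gap}).

We show that all objectives can be controlled together at the leading-order sample cost of a single one. Our algorithm, FSMGDA-E-VR, combines clipped recursive estimators with an entropy-regularized server step. The results are as follows.
\begin{itemize}
\item Theorem~\ref{T1} improves every term of \eqref{eq:old}. It removes $S$ and $D$ from the leading term, removes $G_0$, and replaces $S$ by $\log(2S)$ in the last term. It also weakens samplewise smoothness to mean-squared smoothness, and replaces $\Delta_{\max}$ by a quantity no larger than the gap of any weighted sum.
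\item Theorem~\ref{T2} finds, with probability $1-\delta$, a point with $\G(\hat x)\le\epsilon$ and $f_s(\hat x)\le f_s(x^0)$ for all $s$. The leading term of its complexity depends on neither $S$ nor $\delta$.
\item Theorem~\ref{T3} shows that the three terms of the new rate are necessary for randomized algorithms with arbitrary local steps, even when every sample loss is smooth. In particular, the exponent $2/3$ cannot be improved under our assumptions.
\end{itemize}

The main idea is to regularize the Pareto weights toward a reference vector that is updated exactly when the gradient estimators are restarted. The reference is then fixed before the current errors are generated. As a result, the analysis needs only a weighted average of exponential moments of these errors, instead of their maximum. Over the whole run, moving the reference costs only as much as $\log S$ additional epochs.

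\section{Preliminaries}\label{s:pre}

We consider the problem
\[
\min_{x\in\R^d}\big(f_1(x),\dots,f_S(x)\big),\qquad
f_s=\frac1M\sum_{i=1}^Mf_{s,i},\qquad f_{s,i}(x)=\E_{\xi\sim\mathcal D_i}[F_s(x;\xi)].
\]
As in \cite{Zhao2026}, all clients take part in every round, samples are independent, and one sample serves all objectives. The noise may be arbitrarily correlated across objectives. We write $[S]=\{1,\dots,S\}$, $\mathcal C$ for the probability simplex in $\R^S$, and $\KL(\lambda\|\pi)=\sum_s\lambda_s\log(\lambda_s/\pi_s)$. For a real random variable, $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\begin{definition}[Pareto stationarity]
Let $\G(x)=\min_{\lambda\in\mathcal C}\|\sum_s\lambda_s\nabla f_s(x)\|^2$. A point $x$ is \emph{Pareto stationary} if $\G(x)=0$. A random point $\hat x$ is \emph{$\epsilon$-Pareto stationary in expectation} if $\E[\G(\hat x)]\le\epsilon$.
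\end{definition}

Our assumptions involve an initial model $x^0$ and known constants $L,\sigma,\Delta>0$.

\begin{assumption}\label{A1}
For all $s,i,x,y$, we have $\E_{\xi\sim\mathcal D_i}\|\nabla F_s(x;\xi)-\nabla F_s(y;\xi)\|^2\le L^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{A2}
For all $s,i,x$, we have $\E_{\xi\sim\mathcal D_i}[\nabla F_s(x;\xi)]=\nabla f_{s,i}(x)$ and $\E_{\xi\sim\mathcal D_i}\|\nabla F_s(x;\xi)-\nabla f_{s,i}(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{A3}
$\Delta_*:=\sup_{x\in\R^d}\min_{s\in[S]}\big(f_s(x^0)-f_s(x)\big)\le\Delta$.
\end{assumption}

By Jensen's inequality each $f_s$ is $L$-smooth. Hence $\sqrt{\G}$, as a minimum of $L$-Lipschitz functions, is $L$-Lipschitz.

\begin{remark}\label{r:gap}
The number $\Delta_*$ is the value at $x^0$ of a merit function studied in \cite{Tanabe2024}. It is at most the optimality gap of $\sum_s\lambda_sf_s$ for every $\lambda\in\mathcal C$. Thus the hypotheses of \cite[Theorem 4.1]{Zhao2026} imply ours with $\Delta=\Delta_{\max}$. The converse fails. For $f_{1,2}(x)=\pm2x-\sqrt{1+x^2}$ on $\R$, every weighted sum is unbounded below. However, $\max\{f_1,f_2\}\ge-1$, so $\Delta_*\le\max_sf_s(x^0)+1$.
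\end{remark}

We use two standard tools from robust estimation. The first is $\clip_b$, the Euclidean projection onto the ball of radius $b$ about the origin. It is $1$-Lipschitz, and
\begin{equation}\label{eq:clip}
\|y-\clip_b(y)\|=\max\{\|y\|-b,0\}\le\|y\|^2/(4b).
\end{equation}
The second is a median for vectors \cite{Nemirovski1983,Hsu2016}. Given $y_1,\dots,y_n$, let $r_k$ be the least radius of a closed ball about $y_k$ that contains more than $n/2$ of these points, counted with multiplicity. Then $\med(y_1,\dots,y_n)$ is the first $y_k$ with minimal $r_k$.

\section{FSMGDA-E-VR algorithm}

Algorithm~\ref{alg} runs for $J$ epochs of $q$ rounds each. We write
\[
N=Jq,\qquad n=Kq,\qquad I_j=\{(j-1)q,\dots,jq-1\}.
\]

\begin{algorithm}[!ht]
\caption{FSMGDA-E-VR}\label{alg}
\DontPrintSemicolon
\KwIn{initial model $x^0$, integers $J,q,K\ge1$, step length $\eta>0$, scale $a>0$}
Set $\pi^1=(1/S,\dots,1/S)$\;
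\For{$j=1,\dots,J$}{
 \For{$t\in I_j$ in increasing order}{
  \For{each client $i$ in parallel}{
   \eIf{$t=(j-1)q$}{
    Draw $\xi_i^{t,1},\dots,\xi_i^{t,2n}\sim\mathcal D_i$ and set, for all $s$,\;
    $c_{s,i}^j=\med\big(\nabla F_s(x^t;\xi_i^{t,1}),\dots,\nabla F_s(x^t;\xi_i^{t,n})\big)$\;
    $g_{s,i}^t=c_{s,i}^j+\frac1n\sum_{k=n+1}^{2n}\clip_{nMa/2}\big(\nabla F_s(x^t;\xi_i^{t,k})-c_{s,i}^j\big)$\;
   }{
    Draw $\xi_i^{t,1},\dots,\xi_i^{t,K}\sim\mathcal D_i$ and set, for all $s$,\;
    $g_{s,i}^t=g_{s,i}^{t-1}+\frac1K\sum_{k=1}^{K}\clip_{KMa/2}\big(\nabla F_s(x^t;\xi_i^{t,k})-\nabla F_s(x^{t-1};\xi_i^{t,k})\big)$\;
   }
  }
  The server forms $g_s^t=\frac1M\sum_ig_{s,i}^t$ and $\varphi_t(u)=-a\log\sum_s\pi_s^j\exp(-\langle g_s^t,u\rangle/a)$\;
  Let $u^t$ be the least-norm maximizer of $\varphi_t$ over $\|u\|\le1$, and let $m_t=\varphi_t(u^t)$\;
  Set $\lambda_s^t=\pi_s^j\exp\big((m_t-\langle g_s^t,u^t\rangle)/a\big)$ for all $s$, and broadcast $x^{t+1}=x^t-\eta u^t$\;
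 }
 Set $\pi^{j+1}=\frac1q\sum_{t\in I_j}\lambda^t$\;
}
\KwOut{$(x^\tau,\lambda^\tau)$ with $\tau$ uniform on $\{t<N:m_t\le2\bar m\}$, where $\bar m=\frac1N\sum_{t<N}m_t$}
\end{algorithm}

By construction, $\lambda^t$ and $\pi^j$ belong to $\mathcal C$ and have positive entries, and $m_t\ge\varphi_t(0)=0$. The server maximizes a smooth concave function over a ball in the span of $g_1^t,\dots,g_S^t$. We assume that this problem is solved exactly, as is the quadratic program in \cite{Zhao2026}.

Each client uploads $S$ vectors per round. Over the whole run it uses at most $3KN$ samples and $4SKN$ stochastic gradients. These costs have the same order as those of FSMGDA-M-VR. The larger batches occur at the start of each epoch, and clients evaluate gradients only at broadcast models.

\begin{remark}
The recursion for $g_{s,i}^t$ is a clipped form of the SARAH/SPIDER estimator \cite{Nguyen2017,Fang2018}. Clipping is a familiar way to obtain concentration from a variance bound \cite{Gorbunov2020}. The function $\varphi_t$ is the entropic smoothing \cite{Nesterov2005} of the common descent rate $\min_s\langle g_s^t,u\rangle$. Averaged and entropic weight updates appear in MOO in \cite{Zhou2022,Chayti2026}, and our use of an exponential potential to control many sums at once is inspired by online load balancing \cite{Molinaro2017}. The new ingredient is the coupling of the reference $\pi^j$ to the restarts of the estimator.
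\end{remark}

\section{Convergence analysis}

Let $\F^j$ be the $\sigma$-algebra generated by the samples drawn before epoch $j$. Both $x^{(j-1)q}$ and $\pi^j$ are $\F^j$-measurable. Define
\[
\Er_s^t=\|g_s^t-\nabla f_s(x^t)\|,\qquad R_t=\Big\|\sum_s\lambda_s^t\nabla f_s(x^t)\Big\|,
\]
so that $\G(x^t)\le R_t^2$. We will choose the parameters so that, for some integer $\ell\ge\log(8S)$,
\begin{equation}\label{eq:cond}
J\ge\ell,\qquad Kq\ge4\ell,\qquad \frac{\sigma^2}{KMq}\le\frac{a^2}{16},\qquad
\frac{qL^2\eta^2}{KM}\le\frac{a^2}{16},\qquad L\eta\le a.
\end{equation}
Note that $\ell\ge3$. Assumptions~\ref{A1} and~\ref{A2} are in force throughout this section. The lemmas do not use Assumption~\ref{A3}, so they apply to any starting point. The first lemma holds for every realization of the samples.

\begin{lemma}\label{L1}
For all $s\in[S]$ and $0\le t\le N$,
\begin{equation}\label{eq:desc}
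f_s(x^t)\le f_s(x^0)-\eta\sum_{r<t}\Big(m_r-\Er_s^r-\frac{L\eta}2\Big)+\eta qa\log S.
\end{equation}
Moreover, for $t\in I_j$,
\begin{equation}\label{eq:cert}
R_t\le m_t+a\log\sum_s\pi_s^j\exp(\Er_s^t/a).
\end{equation}
\end{lemma}

\begin{proof}
For $r\in I_j$, the definition of $\lambda^r$ reads
\begin{equation}\label{eq:id}
\langle g_s^r,u^r\rangle=m_r-a\log(\lambda_s^r/\pi_s^j).
\end{equation}
Since $f_s$ is $L$-smooth and $\|u^r\|\le1$, it follows that
\[
f_s(x^{r+1})\le f_s(x^r)-\eta\Big(m_r-\Er_s^r-\frac{L\eta}{2}\Big)+\eta a\log(\lambda_s^r/\pi_s^j).
\]
We sum this over $r<t$. By concavity of the logarithm, each complete epoch $k$ satisfies
\[
\sum_{r\in I_k}\log(\lambda_s^r/\pi_s^k)\le q\log(\pi_s^{k+1}/\pi_s^k).
\]
Suppose that $(j-1)q\le t\le jq$. The logarithms from the first $j-1$ epochs then sum to at most $q\log(S\pi_s^j)$. At most $q$ rounds remain, and each contributes at most $\log(1/\pi_s^j)$, which is nonnegative. The total is at most $q\log S$, proving \eqref{eq:desc}.

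Now let $t\in I_j$ and $g^t=\sum_s\lambda_s^tg_s^t=\nabla\varphi_t(u^t)$. Optimality of $u^t$ gives $\langle g^t,u-u^t\rangle\le0$ whenever $\|u\|\le1$, so $\langle g^t,u^t\rangle=\|g^t\|$. Averaging \eqref{eq:id} with the weights $\lambda_s^t$ yields $\|g^t\|=m_t-a\KL(\lambda^t\|\pi^j)$. Therefore
\[
R_t\le\|g^t\|+\sum_s\lambda_s^t\Er_s^t
=m_t+a\sum_s\lambda_s^t\log\frac{\pi_s^j\exp(\Er_s^t/a)}{\lambda_s^t},
\]
and \eqref{eq:cert} follows from Jensen's inequality.
\end{proof}

To control the errors we need two known facts. We include their short proofs.

\begin{lemma}[Cf.\ \cite{Nemirovski1983,Hsu2016}]\label{L2}
Let $v>0$, and let $y_1,\dots,y_n$ be independent random vectors with $\E\|y_k-\mu\|^2\le v^2$. Then, for $z\ge1$,
\[
\mathbb P\big(\|\med(y_1,\dots,y_n)-\mu\|^2>36v^2z\big)\le z^{-n/2}.
\]
\end{lemma}

\begin{proof}
Let $r=2v\sqrt z$. Each point is farther than $r$ from $\mu$ with probability at most $1/(4z)$. The probability that this happens for at least $n/2$ points is at most $2^n(4z)^{-n/2}=z^{-n/2}$. Otherwise more than $n/2$ points lie within $r$ of $\mu$, and each of them has $r_k\le2r$. The ball of radius $2r$ about the median then contains a majority of the points, and hence one of these. So the median is within $3r$ of $\mu$.
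\end{proof}

\begin{lemma}[Cf.\ \cite{Pinelis1994}]\label{L3}
Let $(X_k)$ be a finite martingale difference sequence in $\R^d$. Suppose that $\|X_k\|\le1$ and that the conditional mean of $\|X_k\|^2$ given the past is at most a constant $v_k$. If $\sum_kv_k\le1/8$, then $\E\exp\|\sum_kX_k\|\le e$.
\end{lemma}

\begin{proof}
The function $\chi(y)=\cosh\|y\|$ is smooth. The eigenvalues of its Hessian are among $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so $\|\nabla^2\chi(y)\|\le\chi(y)$. Also $\chi(y+z)\le e\chi(y)$ for $\|z\|\le1$. For such $z$, Taylor's formula gives
\[
\chi(y+z)\le\chi(y)+\langle\nabla\chi(y),z\rangle+\tfrac e2\chi(y)\|z\|^2.
\]
Successive conditioning yields $\E\chi(\sum_kX_k)\le\prod_k(1+ev_k/2)\le\exp(e/16)$. Finally, $\exp\|y\|\le2\chi(y)$ and $2\exp(e/16)<e$.
\end{proof}

\begin{lemma}\label{L4}
Suppose that \eqref{eq:cond} holds. For each epoch $j$ there are nonnegative $\F^{j+1}$-measurable random variables $W_j$ and $Y_s^t$ $(s\in[S]$, $t\in I_j)$ such that
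\[
\Er_s^t\le a(Y_s^t+W_j),\qquad \E[\exp(Y_s^t)\mid\F^j]\le e,\qquad \|W_j\|_{L^\ell}\le4.
\]
\end{lemma}

\begin{proof}
Fix $s$ and $t\in I_j$. Put $t_0=(j-1)q$ and $\mu_{s,i}=\nabla f_{s,i}(x^{t_0})$. Condition on $\F^j$ and on the samples that define the centers $c_{s,i}^j$. Reveal the remaining samples one at a time, in order of rounds, and let $\E'$ denote expectation over the next sample given everything revealed so far.

Unrolling the recursion writes $g_s^t-\nabla f_s(x^t)$ as a sum of terms $w(\clip_b(V)-\E'V)$, one for each sample. They are of two kinds.
\begin{itemize}
\item There are $nM$ terms with $w=1/(nM)$, $b=nMa/2$ and $V=\nabla F_s(x^{t_0};\xi)-c_{s,i}^j$. They satisfy $\E'\|V-\E'V\|^2\le\sigma^2$ and $\E'\|V\|^2\le\sigma^2+\|c_{s,i}^j-\mu_{s,i}\|^2$.
\item There are at most $qKM$ terms with $w=1/(KM)$, $b=KMa/2$ and $V=\nabla F_s(x^r;\xi)-\nabla F_s(x^{r-1};\xi)$, where $t_0<r\le t$. They satisfy $\E'\|V\|^2\le L^2\eta^2$.
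\end{itemize}
Split each term into its centered part $w(\clip_b(V)-\E'\clip_b(V))$ and its bias $w\E'[\clip_b(V)-V]$.

The centered parts are martingale differences of norm at most $2wb=a$. Since $\clip_b$ is $1$-Lipschitz,
\[
\E'\|\clip_b(V)-\E'\clip_b(V)\|^2\le\E'\|\clip_b(V)-\clip_b(\E'V)\|^2\le\E'\|V-\E'V\|^2.
\]
Their conditional second moments are therefore bounded by constants whose sum is at most $\sigma^2/(nM)+qL^2\eta^2/(KM)\le a^2/8$. Let $aY_s^t$ be the norm of the sum of the centered parts. Lemma~\ref{L3} gives $\E[\exp(Y_s^t)\mid\F^j]\le e$.

By \eqref{eq:clip} and \eqref{eq:cond}, the norms of the biases sum to at most
\[
\frac1M\sum_i\frac{\sigma^2+\|c_{s,i}^j-\mu_{s,i}\|^2}{2nMa}+\frac{qL^2\eta^2}{2KMa}
\le a\Big(\frac1{16}+\frac98X_s\Big),\qquad
X_s:=\frac1M\sum_i\frac{\|c_{s,i}^j-\mu_{s,i}\|^2}{36\sigma^2}.
\]
Set $W_j=\frac1{16}+\frac98\max_sX_s$. By convexity, Lemma~\ref{L2} and $n\ge4\ell$,
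\[
\E[X_s^\ell]\le1+\int_1^\infty\ell z^{\ell-1-n/2}\,dz\le2.
\]
Hence $\|\max_sX_s\|_{L^\ell}\le(2S)^{1/\ell}\le e$, and $\|W_j\|_{L^\ell}\le\frac1{16}+\frac{9e}8\le4$.
\end{proof}

We now combine these estimates. For $t\in I_j$ let $Z_t=\log\sum_s\pi_s^j\exp(Y_s^t)\ge0$, and define
\[
\bar Y=\max_s\frac1N\sum_{t<N}Y_s^t,\qquad
\bar Z=\frac1N\sum_{t<N}Z_t,\qquad
\bar W=\frac1J\sum_{j=1}^JW_j,\qquad
\Lambda=\frac32+\bar Y+\bar W.
\]
In $\bar Y$, the maximum over the objectives is taken only after averaging over the whole run.

\begin{lemma}\label{L5}
Suppose that \eqref{eq:cond} holds. Then, for all $s$,
\begin{align}
f_s(x^N)&\le f_s(x^0)-\eta N(\bar m-a\Lambda),\label{eq:end}\\
f_s(x^t)&\le f_s(x^0)+\eta Na\Lambda\qquad(0\le t\le N),\label{eq:mid}\\
R_t&\le m_t+a(Z_t+W_j)\qquad(t\in I_j).\label{eq:R}
\end{align}
Furthermore,
\begin{equation}\label{eq:mom}
\E e^{Z_t}\le e,\qquad \E e^{J\bar Z}\le e^J,\qquad \E e^{J\bar Y}\le Se^J,\qquad \|\bar W\|_{L^\ell}\le4.
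\end{equation}
\end{lemma}

\begin{proof}
Insert Lemma~\ref{L4} into Lemma~\ref{L1}, and use $m_t\ge0$, $L\eta\le a$ and $q\log S\le qJ=N$. This gives \eqref{eq:end}--\eqref{eq:R}.

Because $\pi^j$ is $\F^j$-measurable, we have for $t\in I_j$
\[
\E[e^{Z_t}\mid\F^j]=\sum_s\pi_s^j\,\E[e^{Y_s^t}\mid\F^j]\le e.
\]
Let $X_t$ stand either for $Z_t$ or for $Y_s^t$ with $s$ fixed. By convexity, $\E[\exp(q^{-1}\sum_{t\in I_j}X_t)\mid\F^j]\le e$. Conditioning on $\F^J,\dots,\F^1$ in turn gives $\E\exp(q^{-1}\sum_{t<N}X_t)\le e^J$. Since $1/q=J/N$, this is the bound for $\bar Z$, and summing over $s$ gives the bound for $\bar Y$. The last bound follows from Minkowski's inequality.
\end{proof}

The main result can now be proved.

\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let $\ell=\lceil\log(8S)\rceil$ and $T\ge\ell\lceil4\ell/K\rceil$. Set
\begin{gather*}
q_*=\Big(\frac{\sigma^4T^2}{KML^2\Delta^2}\Big)^{1/3},\qquad
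q=\min\Big\{\lfloor T/\ell\rfloor,\ \max\{\lceil q_*\rceil,\lceil4\ell/K\rceil\}\Big\},\qquad J=\lfloor T/q\rfloor,\\
a^2=\max\Big\{\frac{16\sigma^2}{KMq},\ \frac{4L\Delta}{N}\sqrt{\frac q{KM}},\ \frac{L\Delta}{N}\Big\},\qquad
\eta=\frac{\Delta}{aN}.
\end{gather*}
Then Algorithm~\ref{alg} uses at most $T$ rounds and $3KT$ samples per client, and
\begin{equation}\label{eq:main}
\E[\G(x^\tau)]\le\E[R_\tau^2]\lesssim
\Big(\frac{L\sigma\Delta}{KMT}\Big)^{2/3}
+\frac{L\Delta}{T}\bigg(1+\sqrt{\frac{\ell}{K^2M}}\bigg)
+\frac{\sigma^2\ell}{KMT}.
\end{equation}
\end{theorem}

\begin{proof}
The condition on $T$ gives $\lceil4\ell/K\rceil\le q\le T/\ell$. Hence $Kq\ge4\ell$, $J\ge\ell$ and $T/2\le N\le T$. The three entries in the definition of $a^2$ give the last three conditions in \eqref{eq:cond}, in that order.

By Assumption~\ref{A3}, for every realization there is an $s$ with $f_s(x^0)-f_s(x^N)\le\Delta$. Inequality \eqref{eq:end} holds for all $s$ simultaneously, so
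\[
\bar m\le\frac{\Delta}{\eta N}+a\Lambda=a(1+\Lambda).
\]
Since $z^2\le4e^{z-2}$ for $z\ge0$, any random variable $X\ge0$ with $\E e^X\le e$ has $\|X\|_{L^2}\le5/4$. By \eqref{eq:mom} this applies to $Z_t$. It also applies to $\bar Y/2$, because
\[
\E e^{\bar Y/2}\le(Se^J)^{1/(2J)}\le e.
\]
Thus $\|\Lambda\|_{L^2}\le\frac32+\frac52+4=8$ and $\|\bar m\|_{L^2}\le9a$.

The $m_t$ are nonnegative, so at least $N/2$ indices satisfy $m_t\le2\bar m$. Conditionally on the run, $\tau$ therefore takes each value with probability at most $2/N$. Writing $V_t=Z_t+W_j$ for $t\in I_j$, we obtain
\[
\E[V_\tau^2]\le\frac2N\sum_{t<N}\E[V_t^2]\le2\Big(\frac54+4\Big)^2\le64.
\]
By \eqref{eq:R}, $R_\tau\le2\bar m+aV_\tau$. Consequently $\E[R_\tau^2]\le(26a)^2$.

It remains to bound $a^2$. The choice of $q$ gives
\[
\frac1q\le\frac1{q_*}+\frac{2\ell}T,\qquad \sqrt q\le\sqrt{q_*}+2\sqrt{\ell/K}+1,
\]
and the choice of $q_*$ gives
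\[
\frac{\sigma^2}{KMq_*}=\frac{L\Delta}{T}\sqrt{\frac{q_*}{KM}}=\Big(\frac{L\sigma\Delta}{KMT}\Big)^{2/3}.
\]
Substituting these relations and $N\ge T/2$ into the definition of $a^2$ proves \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{C1}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that $\ell=\lceil\log(8S)\rceil\le K^2M$. Then Algorithm~\ref{alg} finds an $\epsilon$-Pareto stationary point in expectation within
\[
T\lesssim\frac{L\sigma\Delta}{KM\epsilon^{3/2}}+\frac{L\Delta}{\epsilon}+\frac{\sigma^2\ell}{KM\epsilon}+\ell+\frac{\ell^2}K
\]
rounds, using at most $3KMT$ samples and $4SKMT$ stochastic gradients in total.
\end{corollary}

\begin{proof}
Take $T$ to be a sufficiently large constant multiple of the right-hand side, rounded up. The last two terms ensure that $T\ge\ell\lceil4\ell/K\rceil$. The first three make the bound \eqref{eq:main} at most $\epsilon$.
\end{proof}

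\begin{remark}
Compared with \cite[Corollary 4.1]{Zhao2026}, the leading terms of the round and gradient complexities are both smaller by a factor of order $S^{3/2}(1+D^2)\Delta_{\max}/\Delta$.
\end{remark}

Stationarity alone does not prevent an objective from ending above its initial value. The next theorem excludes this, at no cost in the leading term.

\begin{theorem}\label{T2}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. A restarted version of Algorithm~\ref{alg} returns a point $\hat x$ such that, with probability at least $1-\delta$,
\[
\G(\hat x)\le\epsilon\qquad\text{and}\qquad f_s(\hat x)\le f_s(x^0)\quad\text{for all }s\in[S].
\]
It uses at most $T_0$ rounds and $3KT_0$ samples per client, where
\[
T_0\lesssim\frac{L\sigma\Delta}{KM\epsilon^{3/2}}+\frac{L\Delta}{\epsilon}\bigg(1+\sqrt{\frac{\ell}{K^2M}}\bigg)+\frac{\sigma^2\ell^2}{KM\epsilon}+\ell^3,
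\qquad \ell\lesssim\log\frac{S(2+L\Delta/\epsilon)}{\delta}.
\]
\end{theorem}

\begin{proof}
\emph{The method.} Set
\begin{gather*}
a=\frac{\sqrt\epsilon}{172},\qquad H=1+\Big\lfloor\frac{L\Delta}{8a^2}\Big\rfloor,\qquad J=\ell=\Big\lceil\log\frac{8SH}{\delta}\Big\rceil,\qquad
q=\Big\lceil\max\Big\{\frac{16\sigma^2}{KMa^2},\frac{4\ell}K\Big\}\Big\rceil,\\
\bar\eta=\frac aL\min\Big\{1,\frac14\sqrt{\frac{KM}q}\Big\},\qquad
\eta_k=\min\Big\{\frac{2^{k-1}a}{4LN},\bar\eta\Big\},\qquad
T_0=\frac{\Delta}{32a\bar\eta}+7\ell^2q.
\end{gather*}
Then \eqref{eq:cond} holds for each $\eta_k$, and $\eta_1=a/(4LN)$. The stated bound on $T_0$ follows from $q\le16\sigma^2/(KMa^2)+4\ell/K+1$.

Let $y^1=x^0$. Phase $k$ runs Algorithm~\ref{alg} from $y^k$ with step length $\eta_k$. If its value of $\bar m$ is at least $48a$, call the phase \emph{successful}, let $y^{k+1}$ be its last iterate, and continue. Otherwise stop. If the method stops in phase~1, it returns $x^0$.

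If it stops later, it performs a validation step in the manner of \cite{Ghadimi2013}. Draw $\ell$ independent uniform indices $t<N$ from the last phase. For each, form $4\ell$ independent estimates of $\sum_s\lambda_s^t\nabla f_s(x^t)$. Each estimate is the average of $\sum_s\lambda_s^t\nabla F_s(x^t;\xi)$ over $n$ fresh samples from every client. Return the candidate $x^t$ whose median estimate has the smallest norm. We charge $q$ rounds for each estimate, so validation costs $4\ell^2q$ rounds. If a phase or the validation would exceed the budget $T_0$, the method aborts and returns $x^0$.

\emph{A good event.} By \eqref{eq:mom} and Markov's inequality, conditionally on the past, each of the inequalities
\[
\bar Y\le3,\qquad \bar W\le11,\qquad \bar Z\le2
\]
fails in a given phase with probability at most $e^{-\ell}$. From now on suppose that they hold in each of the first $H$ phases that is executed. This event has probability at least $1-3He^{-\ell}$, and it gives $\Lambda\le16$ in these phases.

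\emph{The budget is respected.} By \eqref{eq:end}, a successful phase $k\le H$ lowers every objective by at least $32aN\eta_k\ge8a^2/L$. By Assumption~\ref{A3}, these guaranteed decreases sum to at most $\Delta$. Hence the first $H$ phases cannot all be successful.

The successful phases with $\eta_k=\bar\eta$ take at most $\Delta/(32a\bar\eta)$ rounds in total. If $r$ successful phases have $\eta_k<\bar\eta$, then $(2^r-1)8a^2/L\le\Delta$, so $r\le\log_2H\le2\ell$. Including the last phase and the validation, the method needs at most
\[
\frac{\Delta}{32a\bar\eta}+(2\ell+1)\ell q+4\ell^2q\le T_0
\]
rounds. Thus it does not abort.

\emph{No objective increases.} This is clear if $\hat x=x^0$. If the last phase is $k\ge2$, then \eqref{eq:mid} and $\eta_k\le2\eta_{k-1}$ show that all its iterates satisfy
\[
f_s(x^t)\le f_s(y^k)+16aN\eta_k\le f_s(y^k)+32aN\eta_{k-1}\le f_s(y^{k-1})\le f_s(y^1).
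\]

\emph{Stationarity.} In the last phase, \eqref{eq:R} gives $\frac1N\sum_tR_t\le(48+2+11)a=61a$. If this is phase~1, all iterates are within $N\eta_1=a/(4L)$ of $x^0$. The Lipschitz continuity of $\sqrt\G$ then gives $\G(x^0)\le(62a)^2\le\epsilon$.

Otherwise, since $61/166<1/e$, some candidate has $R_t\le166a$ except with probability $e^{-\ell}$. By convexity, $\sum_s\lambda_s^t\nabla F_s(x^t;\xi)$ has variance at most $\sigma^2$ on each client. Each validation estimate is therefore unbiased with variance at most $\sigma^2/(nM)\le a^2/16$. By Lemma~\ref{L2} with $z=4$, all $\ell$ medians are within $3a$ of their targets, except with probability $\ell\,16^{-\ell}\le e^{-\ell}$. The selected candidate then has $R_t\le172a=\sqrt\epsilon$.

The total failure probability is at most $(3H+2)e^{-\ell}\le\delta$.
\end{proof}

\section{Lower bounds}

We consider randomized algorithms that access the data through the following oracle. In one \emph{call}, a client lists at most $P$ points. A fresh sample $\xi$ is then drawn from its distribution, and the client receives $F_s(x;\xi)$ and $\nabla F_s(x;\xi)$ for all $s$ and all listed points $x$. The list may depend on shared randomness, on all replies to all clients in earlier rounds, and on the client's own replies in the current round. The output may depend on all replies.

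The numbers of calls per client and round are fixed in advance, and their total is $Q$. The integer $P$ is arbitrary, but $P$, $Q$ and the number of rounds $T$ do not depend on the dimension. This model permits local steps. It includes both FSMGDA-M-VR and Algorithm~\ref{alg}.

Our hard function is a version of the dense weak hiding chain of Peng, Tang and Jia \cite{Peng2026}, who treat finite sums and also point to concurrent work of Jin that uses fresh biased signs. Following \cite{Arjevani2023}, we concentrate the noise on the current link to keep the variance bounded. The division of links between clients follows \cite{Arjevani2015}.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. For $x=(x_1,\dots,x_B)\in(\R^{d_0})^B$ and $\theta_1,\dots,\theta_B\in\{\pm d_0^{-1/2}\}^{d_0}$, put
\[
z_j=\langle\theta_j,\rho(x_j)\rangle,\qquad\psi_0=1,\qquad\psi_j=\Psi(z_j),\qquad
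h(x)=\frac12\|x\|^2-\sum_{j=1}^B\psi_{j-1}(1+z_j).
\]
We call $\psi_{j-1}(1+z_j)$ the $j$th \emph{link}. For $0<p\le1/32$, a sample $\xi=(\xi_1,\dots,\xi_B)$ is obtained from $\theta$ by changing the sign of each coordinate independently with probability $(1-p)/2$. Thus $\E\xi_j=p\theta_j$. Define
\[
w_j=\langle\xi_j-p\theta_j,\rho(x_j)\rangle,\qquad
\Gamma_j=\psi_{j-1}\prod_{k=j}^B(1-\psi_k),\qquad
\Phi=\sum_{j=1}^B\Gamma_jw_j,\qquad \hat h(x;\xi)=h(x)-\frac\Phi p.
\]
Then $\hat h$ and $\nabla\hat h$ are unbiased for $h$ and $\nabla h$.

\begin{lemma}\label{L6}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $h(0)-\inf h\le2B$, and $\|\nabla h(x)\|\ge c_0$ whenever $z_B\le1/4$.
\item[\rm(ii)] The sum of any set of links is $C_0$-smooth. For every $\xi$, $\|\nabla_x\Phi\|\le C_0$ and $\|\nabla_x^2\Phi\|\le C_0$.
\end{enumerate}
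\end{lemma}

\begin{proof}
(i) Each link lies in $[0,2]$, which gives the first claim. For the second, let $j$ be the first index with $z_j\le1/2$. Then $\psi_{j-1}=1$, and
\[
\nabla_{x_j}h(x)=x_j-A\,\frac{\theta_j-z_j\rho(x_j)}{\sqrt{1+\|x_j\|^2}}
\quad\text{for some }A\in[1,1+2\|\Psi'\|_\infty].
\]
The right-hand side can vanish only if $x_j=t\theta_j$ with $t(1+t^2)^{3/2}=A\ge1$. In that case $z_j\le1/2$ forces $t\le1/\sqrt3$, and so $t(1+t^2)^{3/2}\le8/9$, a contradiction. The norm of the right-hand side depends only on $A$ and on the coordinates of $x_j$ in a plane with first axis $\theta_j$. It is continuous in these three real variables and is at least $\|x_j\|-A$. By compactness it has a positive absolute lower bound on $\{z_j\le1/2\}$.

(ii) The functions $z_j$ and $w_j$ depend only on the block $x_j$. They satisfy $|z_j|\le1$ and $|w_j|\le2$, and their gradients and Hessians are bounded by absolute constants. By the chain rule, a function of $(z,w)$ has a bounded Hessian in $x$ if its partial derivatives and its Hessian in $(z,w)$ are bounded. For a sum of links, the partial derivatives are bounded and the Hessian is tridiagonal with bounded entries. This proves the first claim.

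For $\Phi$ it suffices to bound the gradient and Hessian in $(z,w)$. For $0\le k\le B$ put
\[
\Sigma_k=\sum_{l=k}^B\psi_l,\qquad\beta_k=\sqrt{\psi_k}\,e^{-\Sigma_k/2},\qquad\text{so that}\qquad
\sum_k\beta_k^2\le\int_0^\infty e^{-t}\,dt=1.
\]
Since $\Psi\ge0$ and $\Psi''$ is bounded, we have $|\Psi'(z_k)|\lesssim\sqrt{\psi_k}$. Also, the product $\prod_{l\ge k}(1-\psi_l)$ with at most two factors omitted is at most $e^{2-\Sigma_k}$.

Consider independent trials $0,\dots,B$ with success probabilities $\psi_0,\dots,\psi_B$. Then $\Phi$ is the mean of $w_{\kappa+1}$, where $\kappa$ is the last success and $w_{B+1}:=0$. Trial $k$ matters only if all later trials fail, so $|\partial\Phi/\partial\psi_k|\le4\prod_{l>k}(1-\psi_l)$. Since $\Phi$ is affine in each $\psi_l$, it follows for $k<l$ that
\[
|\partial^2\Phi/\partial\psi_k\partial\psi_l|\lesssim e^{-\Sigma_k}\le e^{-(\Sigma_k+\Sigma_l)/2}.
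\]
Consequently,
\[
|\partial_{z_k}\Phi|\lesssim\beta_k,\qquad
|\partial_{w_j}\Phi|=\Gamma_j\lesssim\beta_{j-1},\qquad
|\partial_{z_k}^2\Phi|\lesssim1,\qquad
|\partial_{z_k}\partial_{z_l}\Phi|\lesssim\beta_k\beta_l\quad(k\ne l).
\]
Finally, $\Phi$ is linear in $w$. The mixed derivative $\partial_{z_k}\Gamma_j$ is zero for $k<j-1$, is bounded for $k=j-1$, and has absolute value $\lesssim\beta_{j-1}\beta_k$ for $k\ge j$. Both bounds now follow from $\sum_k\beta_k^2\le1$.
\end{proof}

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c\min\{L\Delta,\sigma^2\}$. Suppose that an algorithm with $T$ rounds and $Q$ calls achieves $\E[\G(\hat x)]\le\epsilon$ on every instance with $S$ objectives and $M$ clients that satisfies Assumptions~\ref{A2} and~\ref{A3} and has $L$-smooth sample losses. Then
\[
Q\gtrsim\frac{L\sigma\Delta}{\epsilon^{3/2}}+\frac{\sigma^2\log(2S)}{\epsilon},
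\qquad\text{and}\qquad T\gtrsim\frac{L\Delta}\epsilon\quad\text{if }M\ge2.
\]
\end{theorem}

\begin{proof}
All instances start at the origin. Suppose that an instance has parameters $(L_0,\sigma_0,\Delta_0)$. Replacing $F_s(x;\xi)$ by $(\alpha^2L_0/L)F_s(Lx/(\alpha L_0);\xi)$ gives parameters $(L,\alpha\sigma_0,\alpha^2L_0\Delta_0/L)$ and multiplies $\G$ by $\alpha^2$. We call this \emph{scaling by $\alpha$}.

\medskip\noindent\emph{Step 1: the term $\sigma^2\log(2S)/\epsilon$.}
Let $\alpha=9\sqrt\epsilon$ and $\omega=\sigma/\alpha$. First suppose that $S\ge4$, and choose $s^*\in[S]$ uniformly. Put $b_{s^*}=1$ and $b_s=-3$ for $s\ne s^*$. On $\R\times\R^S$, with standard basis vectors $\mathbf e_s\in\R^S$, give every client the losses
\begin{equation}\label{eq:hidden}
F_s(y,x;\xi)=(b_s+\omega\xi_s)y+\tfrac12\|x-\mathbf e_s\|^2,\qquad \xi\sim\mathcal N(0,I_S).
\end{equation}
A weighted sum of the objectives with weight $3/4$ on $s^*$ is nonnegative and equals $1/2$ at the origin. So this instance has parameters $(1,\omega,1/2)$. Moreover,
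\[
\G(y,x)=\min_{\lambda\in\mathcal C}\big\{(4\lambda_{s^*}-3)^2+\|x-\lambda\|^2\big\}.
\]
If $\G(y,x)<1/16$, the minimizer has $\lambda_{s^*}>11/16$. Then $x_{s^*}-x_s>3/8-\sqrt2/4>0$ for all $s\ne s^*$, so the point identifies $s^*$.

The run is determined by the algorithm's randomness and by $Q$ independent copies of $b+\omega\xi$. For two values of $s^*$, the laws of these copies have Kullback--Leibler divergence $16Q/\omega^2$. If $Q\le\omega^2(\log S)/64$, Fano's inequality shows that any estimator of $s^*$ errs with probability at least
\[
1-\frac{16Q/\omega^2+\log2}{\log S}\ge\frac14.
\]
Hence $\E\G\ge1/64$ for some $s^*$. After scaling by $\alpha$, the instance is admissible for small $c$ and has $\E\G>\epsilon$. It follows that $Q\gtrsim\sigma^2\log(2S)/\epsilon$.

For $S\le3$, let all losses equal $y^2/2-(b+\omega\xi)y$, with $b=\pm1$ and $\xi\sim\mathcal N(0,1)$. The parameters are again $(1,\omega,1/2)$, and $\G(y)=(y-b)^2<1$ identifies $b$. If $Q\le\omega^2/4$, Pinsker's inequality gives an error probability of at least $1/4$. The same scaling yields $Q\gtrsim\sigma^2/\epsilon$.

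\medskip\noindent\emph{Step 2: the term $L\sigma\Delta/\epsilon^{3/2}$.}
Let all losses on all clients equal $\hat h$, with $\theta$ uniformly random. By Lemma~\ref{L6}, the parameters are $(3C_0/p,C_0/p,2B)$. Put $\nu=\lfloor1/(1024p^2)\rfloor\ge1$, and suppose that $Q\le B\nu$. By adding idle calls we may assume that $Q=B\nu$. Order the calls by round, client and local order, and divide them into $B$ consecutive groups of size $\nu$. Count the output as a point of group $B$.

Consider a modified run, in which calls of group $j$ are answered after replacing $\psi_k$ by $0$ in $\hat h$ for all $k\ge j$. The two terms that still contain $\theta_j$ combine to
\[
-\psi_{j-1}(1+z_j+w_j/p)=-\psi_{j-1}\big(1+\langle\xi_j,\rho(x_j)\rangle/p\big).
\]
So the modified loss depends only on $\theta_1,\dots,\theta_{j-1}$ and $\xi_1,\dots,\xi_j$. Every point of group $j$ is therefore determined by the following data: the algorithm's randomness, the blocks of $\theta$ and of the samples with index below $j$, and the $j$th blocks of the $\nu$ samples in group $j$.

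Conditionally on these data, each $\theta_k$ with $k\ge j$ has independent coordinates. Its conditional mean is zero if $k>j$. For $k=j$, the conditional mean $\bar\theta_j$ has coordinates $d_0^{-1/2}\tanh(U\artanh p)$, where $U$ is the sum of the $\nu$ sampled signs in that coordinate. We have
\[
\E\tanh^2(U\artanh p)\le4p^2(\nu+\nu^2p^2)\le1/128.
\]
By the law of large numbers, $\|\bar\theta_j\|\le1/8$ with probability tending to $1$ as $d_0\to\infty$. At a point of group $j$, each $z_k$ with $k\ge j$ then has conditional mean at most $1/8$ and conditional variance at most $1/d_0$. Apply Chebyshev's inequality and a union bound over at most $B(PQ+1)$ pairs of a point and an index. For large $d_0$, with probability at least $1/2$, every point of every group $j$ has $z_k\le1/4$ for all $k\ge j$.

At such a point the deleted $\psi_k$ and their gradients vanish, so the modified reply equals the true reply. By induction the two runs coincide on this event, and the output has $z_B\le1/4$. Lemma~\ref{L6} gives $\E\G\ge c_0^2/2$ for some $\theta$.

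Now scale by $\alpha=2\sqrt\epsilon/c_0$, and choose
\[
p=C_0\alpha/\sigma,\qquad B=\lfloor pL\Delta/(6C_0\alpha^2)\rfloor.
\]
For small $c$ we have $p\le1/32$. If $B\ge1$, the scaled instance is admissible and $Q\le B\nu$ would give $\E\G\ge2\epsilon$. Hence $Q>B\nu\gtrsim L\sigma\Delta/\epsilon^{3/2}$. If $B=0$, then $L\sigma\Delta/\epsilon^{3/2}\lesssim\sigma^2/\epsilon$, and Step~1 already gives the claim.

\medskip\noindent\emph{Step 3: the number of rounds.}
Take $B=T+1$, with $\theta$ again uniformly random. Divide the clients into two sets of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$, and assign the odd links to one set and the even links to the other. For every objective, a client in a set of size $M'$ has the deterministic loss $\frac12\|x\|^2$ minus $M/M'$ times the sum of its links. These losses average to $h$. They are $4C_0$-smooth because $M/M'\le3$.

In a modified run, delete all links $j>t$ during round $t=1,\dots,T$. In that round, a client that holds link $t$ has seen only functions of $\theta_1,\dots,\theta_t$, and its deleted links have factors $\psi_k$ with $k\ge t+1$. Any other client has seen only functions of $\theta_1,\dots,\theta_{t-1}$, and its deleted links have factors $\psi_k$ with $k\ge t$. In both cases the listed points are independent of the relevant $\theta_k$. The output is independent of $\theta_B$.

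As in Step~2, for large $d_0$ all the corresponding $z_k$ are at most $1/4$ with probability at least $1/2$. On this event the two runs coincide, so $\E\G\ge c_0^2/2$ for some $\theta$. After scaling by $\alpha=2\sqrt\epsilon/c_0$, this contradicts the hypothesis unless $8C_0(T+1)\alpha^2>L\Delta$. For small $c$, the last inequality gives $T\gtrsim L\Delta/\epsilon$.
\end{proof}

\begin{remark}
Take $Q=3KMT$ in Theorem~\ref{T3}. In the setting of Theorem~\ref{T1}, suppose that $M\ge2$ and $\ell\le K^2M$. Then the right-hand side of \eqref{eq:main} is the minimax rate, up to an absolute constant, whenever it is at most $\min\{L\Delta,\sigma^2\}$. This last condition holds for all sufficiently large $T$.
\end{remark}

\begin{remark}
The objectives in \eqref{eq:hidden} are unbounded below, as Assumption~\ref{A3} permits. For the task of Theorem~\ref{T2} with $\delta<1/4$, the logarithmic term is needed even when $\Delta_{\max}\le\Delta$. To see this, add $y^2/2$ to each loss in \eqref{eq:hidden}, so that $\Delta_{\max}=5$. The inequality $f_{s^*}(y,x)\le f_{s^*}(0,0)$ forces $y\le1/2$. If also $\G(y,x)<1/64$, then the minimizing weights have $\lambda_{s^*}>19/32$, and $x_{s^*}-x_s>3/16-\sqrt2/8>0$ for $s\ne s^*$. The argument of Step~1 again gives $Q\gtrsim\sigma^2\log(2S)/\epsilon$.
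\end{remark}

\section{Conclusion}

We have determined the minimax rate of nonconvex FMOO under mean-squared smoothness and finite variance, for at least two clients, $\log(2S)\lesssim K^2M$ and sufficiently large $T$. In this range the number of objectives enters only through the additive term $\sigma^2\log(2S)/(KMT)$. Requiring that no objective become worse leaves the leading complexity unchanged.

These guarantees are for a new algorithm and do not settle the exact rate of FSMGDA-M-VR. The method needs $L$, $\sigma$ and $\Delta$ as inputs, uploads $S$ vectors per client and round, and has not been tested numerically. We do not know whether the extra logarithms in the lower-order terms of Theorem~\ref{T2} are necessary, or whether the results extend to the generalized smoothness of \cite{Zhuo2026}.

\end{document}
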